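\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\title{Uniform stability and singular limits for the optimal control of semi-Markov modulated jump-diffusions with arbitrary holding times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the finite horizon control of a jump-diffusion modulated by an exogenous finite state semi-Markov process and by its age. The data are bounded and Lipschitz, the jumps have finite intensity, and the terminal reward depends only on the controlled state. Nothing is assumed about the transition matrix or the holding time distributions. We prove that the optimal value is a H\"older function of the joint law of regime and age at two random times, with constants that are the same for all models with a given number of regimes. A control computed from this law is nearly optimal for all nearby models. Conversely, the values of all such problems converge only if this law converges. We also identify the limits: every sequence of models has a subsequence along which the values converge to the lower envelope of the smooth supersolutions of an explicit nonlocal dynamic programming system. For fast switching with a fixed irreducible transition matrix, we obtain necessary and sufficient conditions for convergence and for averaging. We apply the results to risk-sensitive portfolio optimization and to quadratic loss minimization with bounded positions.
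\end{abstract}

\section{Introduction}
A regime-switching control problem couples a controlled state with a finite state process describing its environment. Sufficient maximum principles were obtained for jump-diffusions by Framstad et al.\ \cite{Fr}, and under Markov switching by Donnelly \cite{Do} and Zhang et al.\ \cite{Zh}. Deshpande \cite{De} passed to semi-Markov switching, where the holding times need not be exponential. He connected the principle with dynamic programming and applied it to two portfolio problems. A necessary principle for semi-Markov switching with bounded transition rates is due to Dong et al.\ \cite{DST}. These works take the switching model as given. They leave open the question that decides whether the passage from Markov to semi-Markov matters: which features of the model does the controller need, and when may one model be replaced by another?

The available answers concern particular approximations. Averaging and aggregation for control problems with two time scales are developed by Kushner \cite{Ks} and Yin and Zhang \cite{YZ}, under ergodicity assumptions on the fast motion. Koroliuk and Limnios \cite{KL} treat uncontrolled semi-Markov evolutions under moment conditions, and Lamperti \cite{La} showed that occupation times stay random in the limit for certain holding times of infinite mean. Kolokoltsov and Veretennikova \cite{KV} derive fractional Bellman equations for scaled controlled random walks. Jafari and Savla \cite{JS} approximate semi-Markov linear systems by partially observed Markov ones. Pradhan and Rathia \cite{PR} prove robustness for regime-switching diffusions whose coefficients and switching rates converge.

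A general answer faces a well-known obstacle. Processes that are close in law can reveal very different information, so control values are not weakly continuous; see Bartl et al.\ \cite{BB}. In discrete time, Blanchet et al.\ \cite{BL} recover continuity from a common modulus of continuity for the transition kernels. Our models come with no such hypothesis. The pair formed by regime and age need not be a Feller process \cite{HS}, and the switching may be arbitrarily fast, on several time scales at once.

We show that the obstacle disappears for semi-Markov models. Let $\mu_Q$ be the law of two random times together with the regime and the age at those times, under the model $Q$. Let $\rho$ be the bounded Lipschitz distance between such laws. For the problems of Section 3 (finite horizon, bounded Lipschitz data, finite jump intensity, terminal reward independent of the regime), the optimal values satisfy
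\[
|V_Q-V_{Q'}|\le C\rho(Q,Q')^{\kappa}
\]
for \emph{all} models $Q,Q'$ on $M$ regimes. The constants do not depend on the models. The control may enter the drift, the diffusion and the jumps, and no concavity or nondegeneracy is needed. A nearly optimal control can be computed from $\mu_Q$ alone. Convergence of $\mu_Q$ is also necessary for the convergence of all values, so a singular perturbation problem in this class is decided by a two-time distribution. The inequality fails for time-inhomogeneous Markov regimes, and it fails with one observation time in place of two. Our exponent $\kappa$ is small and we do not claim that it is sharp.

Our second result describes the possible limits. Along a subsequence, every sequence of models leads to a dynamic programming system of one explicit form. It contains averaging, aggregation and time-fractional equations as special cases.

The main step in the first result is an entropy estimate. It shows that rounding the age barely changes the forecast of the future, on average over time and uniformly over all models. Bounding the variation of a martingale of probabilities by its entropy is an idea from repeated games; see Neyman \cite{Ne}. The finite chain that we build is of Ulam's type \cite{Ul}. We also use Krylov's shaking of the coefficients \cite{Kr1,Kr2}, the representation of values by smooth supersolutions \cite{FV}, and perturbed test functions \cite{Ku,Ev}.

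The plan of the article is as follows. Section 2 fixes the notation and Section 3 states the control problem. Section 4 proves the stability theorem and its converse. Section 5 identifies the limits through dynamic programming, and Section 6 treats the two financial applications.

\section{Mathematical Preliminaries}
The following notation is used throughout.

\smallskip
\noindent $r,M$: positive integers.\\
$\mathcal X=\{1,\dots,M\}$: the set of regimes.\\
$\mathcal Z=\mathcal X\times[0,\infty)$, with the distance $1_{i\ne j}+|y-y'|$ between $(i,y)$ and $(j,y')$.\\
$|\cdot|$: the Euclidean norm. $\|\cdot\|_1$: the $\ell^1$ norm of a vector.\\
$A^\top$: the transpose of $A$. Inequalities between vectors are componentwise.

\smallskip
A \emph{model} $Q$ consists of a stochastic matrix $P=(p_{ij})$ on $\mathcal X$, probability distributions $F_1,\dots,F_M$ on $(0,\infty)$, and an initial regime. We write $\bar F_i(y)=F_i((y,\infty))$. Let $(\theta_k)_{k\ge0}$ be a Markov chain with matrix $P$. Given this chain, let the holding times $\tau_k$ be independent with laws $F_{\theta_k}$. Put $t_k=\tau_0+\dots+\tau_{k-1}$, and
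\[
Z(t)=(\theta(t),Y(t))=(\theta_k,\,t-t_k)\qquad\text{for }t_k\le t<t_{k+1}.
\]
Since $\mathcal X$ is finite, $t_k\to\infty$. The process $Z$ is a time-homogeneous Markov process on $\{(i,y):\bar F_i(y)>0\}$; see \cite{GS}. The matrix $P$ may be reducible, and the $F_i$ may have atoms, singular parts or infinite mean.

Let $S,S'$ be independent standard exponential variables, independent of $Z$. The \emph{two-time law} of $Q$ is
\begin{equation}
\mu_Q=\mathrm{Law}\big(S,\,S',\,Z(S),\,Z(S+S')\big).
\end{equation}
We set
\begin{equation}
\rho(Q,Q')=\sup\Big\{\Big|\int\psi\,d\mu_Q-\int\psi\,d\mu_{Q'}\Big|:\ |\psi|\le1,\ \mathrm{Lip}(\psi)\le1\Big\}.
\end{equation}

\begin{remark}\label{tight}
The bounded Lipschitz distance metrizes weak convergence. Since $Y(t)\le t$, the family of all the laws $\mu_Q$ is tight.
\end{remark}

\section{The control problem}
Let $W$ be an $r$-dimensional Brownian motion. Let $N$ be a Poisson random measure on $(0,\infty)\times\Gamma$ with intensity $\lambda\,dt\,\pi(d\gamma)$, where $\pi$ is a probability measure. The processes $Z,W,N$ are independent. Controls take values in an arbitrary nonempty measurable space $\mathcal U$. An admissible control is a predictable functional of the paths of $Z,W,N$ and of an independent private randomization. The same control can therefore be used under different models. The state in $\R^r$ satisfies $X(0)=x_0$ and
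\begin{equation}\label{state}
\begin{split}
dX(t)={}&b(t,X(t),u(t),Z(t))\,dt+\sigma(t,X(t),u(t),Z(t))\,dW(t)\\
&+\int_\Gamma g(t,X(t-),u(t),Z(t-),\gamma)\,N(dt,d\gamma).
\end{split}
\end{equation}
The performance criterion and the value are
\begin{equation}
J_Q(u)=\E\Big[\int_0^T f_1(t,X(t),u(t),Z(t))\,dt+f_2(X(T))\Big],\qquad V_Q=\sup_uJ_Q(u).
\end{equation}

\noindent{\bf Assumption (A1).} \emph{The functions $b,\sigma,g,f_1,f_2$ are measurable and bounded by $K$. They are $K$-Lipschitz in $(t,x,y)$, uniformly in $(u,i,\gamma)$. Also $\lambda\le K$.}

\smallskip
Under (A1), equation \eqref{state} has a unique solution for each control. Unless indicated otherwise, $C$ denotes a constant depending only on $K,T,M,r$.

\section{The uniform stability theorem}
\begin{theorem}\label{main}
Assume (A1) and put $\kappa=1/(208(r+7))$.
\begin{enumerate}
\item For all models $Q,Q'$ we have $|V_Q-V_{Q'}|\le C\rho(Q,Q')^\kappa$.
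\item For every model $Q$ and every $\varrho>0$ there is an admissible control $\hat u$, depending on $Q$ only through $\mu_Q$, such that
\[
J_{Q'}(\hat u)\ge V_{Q'}-C\varrho^\kappa\qquad\text{whenever }\rho(Q,Q')\le\varrho .
\]
\end{enumerate}
\end{theorem}

We prove the theorem by sampling $Z$ at Poisson times and rounding the age. Lemmas \ref{round} and \ref{markov} show that the samples almost form a Markov chain, whose transition matrices can be read from $\mu_Q$. Lemma \ref{euler} and Proposition \ref{mdp} compare the control problem with a decision problem for that chain.

By translation we may take $x_0=0$. Fix an integer $n$ with $H=T/n\le1/2$, and put
\[
m=\lceil H^{-7}\rceil,\qquad h=H/m,\qquad \delta=H/\lceil Hh^{-18}\rceil,\qquad \eps=H^{1/(r+7)} .
\]
Thus $H^8/2\le h\le H^8$ and $h^{18}/2\le\delta\le h^{18}$. For $z=(i,y)$ define a fine and a coarse rounding by
\[
[z]=\big(i,\ \delta\lfloor (y\wedge2T)/\delta\rfloor\big),\qquad c(z)=\big(i,\ H\lfloor (y\wedge T)/H\rfloor\big).
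\]
Their ranges are finite sets $\Xi$ and $\mathcal C$. We have $|\mathcal C|=M(n+1)$ and $c([z])=c(z)$.

Let $\mathcal N$ be an independent Poisson process of rate $1/h$, called the clock, with points $s_0<s_1<\cdots$. Put $\xi_j=[Z(s_j)]$. Let $R(z)$ be the law of $[Z(\tau)]$ when $Z$ starts from $z$ and $\tau$ is an independent exponential time of mean $h$. The conditional law of $\xi_{j+1}$ given the past up to $s_j$ is $R(Z(s_j))$.

\begin{lemma}\label{round}
For every model,
\[
\E\int_0^{2T}\|R(Z(t))-R([Z(t)])\|_1\,dt\le C(\delta/h)^{1/4}(\log|\Xi|)^{1/2}\le Ch^2 .
\]
\end{lemma}
\begin{proof}
Conditioning on the length of the current holding time shows that $y\mapsto R(i,y)$ is right-continuous. Hence so is $t\mapsto R(Z(t))$.

For $0\le l<2T/\delta$ put $I_l=[l\delta,(l+1)\delta)$ and $I_l^*=[(l-1)^+\delta,(l+1)\delta)$. If $t\in I_l$, the time
\[
t'=t-\big(Y(t)-\delta\lfloor Y(t)/\delta\rfloor\big)
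\]
belongs to $I_l^*$ and to the same sojourn as $t$, and $Z(t')=[Z(t)]$. So on $I_l$ the integrand is at most the oscillation $o_l$ of $R(Z(\cdot))$ over $I_l^*$.

Let $q=\lceil(h/\delta)^{1/2}\rceil$, and divide the indices $l$ into at most $4T/(q\delta)$ groups of at most $q$ consecutive integers. Fix a group, and let $t_*$ be the right end of its last interval. For $t\le t_*$ let $\mathsf M(t)$ be the conditional law of $[Z(t_*+\tau)]$ given $Z$ on $[0,t]$. This is a martingale of probability vectors. The densities of $\tau$ and $t_*-t+\tau$ differ in $L^1$ by at most $2(t_*-t)/h$. By the Markov property and time homogeneity,
\[
\|\mathsf M(t)-R(Z(t))\|_1\le 2(t_*-t)/h\quad\text{a.s.}
\]
Let $e(t)\in[0,\log|\Xi|]$ be the expected Shannon entropy of $\mathsf M(t)$. For $s\le t$, the expected relative entropy of $\mathsf M(t)$ with respect to $\mathsf M(s)$ is $e(s)-e(t)$. The inequalities of Doob and Pinsker give
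\[
\E\sup_{t\in I_l^*\cap\mathbb Q}\|\mathsf M(t)-\mathsf M((l-1)^+\delta)\|_1^2\le 8\big(e((l-1)^+\delta)-e((l+1)\delta)\big).
\]
The right sides add up to at most $16\log|\Xi|$ over the group. By right-continuity and the Cauchy--Schwarz inequality, the sum of $\E o_l$ over the group is at most $C(q\log|\Xi|)^{1/2}+Cq^2\delta/h$. Multiplying by $\delta$ and summing over the groups gives $C(q^{-1}\log|\Xi|)^{1/2}+Cq\delta/h$. This is the first bound. The second follows from $\log|\Xi|\le C\delta^{-1/4}$.
\end{proof}

Now fix $Q$. For $0\le j<nm$ let $\sP_j(\zeta)$ be the conditional law under $Q$ of $\xi_{j+1}$ given $\xi_j=\zeta$. If this event is null, take the uniform law. Primes will refer to a second model $Q'$.

\begin{lemma}\label{markov}
The matrices $\sP_j$ are determined by $\mu_Q$. If $\rho(Q,Q')\le h^{26}$, then
\begin{equation}\label{defect}
\sum_{j<nm}\E'\|R'(Z(s_j))-\sP_j(\xi_j)\|_1\le Ch,
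\end{equation}
and the laws of $\xi_0$ under $Q$ and $Q'$ differ by at most $Ch$ in $\ell^1$.
\end{lemma}
\begin{proof}
Put $\alpha_j=\E\|R(Z(s_j))-R(\xi_j)\|_1$. The densities of the $s_j$ add up to at most $1/h$. The variable $s_{nm-1}$ has mean $T$ and fourth central moment at most $9T^2h^2$, so $\mathbb P(s_j\ge2T)\le Ch^2$ for $j<nm$. Lemma \ref{round} now gives $\sum_j\alpha_j\le Ch$. Since $\sP_j(\xi_j)=\E[R(Z(s_j))\mid\xi_j]$, we have
\[
\E\|R(Z(s_j))-\sP_j(\xi_j)\|_1\le2\alpha_j .
\]
The same holds for $Q'$ with its own matrices $\sP'_j$. Let $\Delta_j$ be the $\ell^1$ distance between the laws of $(\xi_j,\xi_{j+1})$ under the two models. Then $\E'\|\sP'_j(\xi_j)-\sP_j(\xi_j)\|_1\le2\Delta_j$. Both estimates of the lemma will follow from $\Delta_j\le Ch^2$.

Let $\omega_j(s)$ be $e^s$ times the density of $s_j$. For $\psi:\Xi^2\to[-1,1]$,
\begin{equation}\label{weights}
\E\psi(\xi_j,\xi_{j+1})=\int\omega_j(s)\,\omega_0(s')\,\psi([z],[z'])\,\mu_Q(ds,ds',dz,dz').
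\end{equation}
This proves the first assertion. The function $\omega_j$ is $(1-h)^{-j-1}\le e^{2T}$ times a gamma density of rate $1/h-1$. It is therefore bounded by $C/h$ and is $C/h^2$-Lipschitz.

Put $\vartheta=h^{22}\le\delta/2$ and $\chi(y)=1\wedge\vartheta^{-1}\mathrm{dist}(y,\{\delta,2\delta,\dots\})$. After multiplication by $\chi(y)\chi(y')$, the integrand in \eqref{weights} has supremum and Lipschitz constant at most $Ch^{-2}/\vartheta$. During the first $l$ units of a sojourn, the time spent with $\chi(Y)<1$ is at most $4\vartheta l/\delta$. So in any model the time so spent in $[0,t]$ is at most $4\vartheta t/\delta$. The densities of $S$ and $S+S'$ are at most $e^{-t/2}$. Hence the multiplication changes \eqref{weights} by at most $Ch^{-2}\vartheta/\delta$. We conclude that
\[
\Delta_j\le Ch^{-2}\big(\rho(Q,Q')/\vartheta+\vartheta/\delta\big)\le Ch^2.\qedhere
\]
\end{proof}

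Until the end of the proof of Theorem \ref{main}, we work under a model $Q'$ with $\rho(Q,Q')\le h^{26}$, and we write $\E$ for $\E'$. Let $(\mathcal G_t)$ be the filtration generated by $Z,W,N,\mathcal N$ and a randomization independent of these. Let $(\mathcal G^*_t)$ be its enlargement by the entire paths of $Z$ and $\mathcal N$. In both filtrations $W$ is a Brownian motion and $N$ is a Poisson measure.

Put $T_k=s_{km}$. We call $(T_k,T_{k+1}]$, $0\le k<n$, the $k$th block. Let $\sE_{k,\zeta}$ denote expectation for a chain $\zeta_0=\zeta,\zeta_1,\dots,\zeta_m$ with the matrices $\sP_{km},\dots,\sP_{km+m-1}$. Replacing one transition at a time, we obtain from \eqref{defect} the following statement.

\smallskip
\noindent{\bf (M)} \emph{The conditional law of $(\xi_{km+1},\dots,\xi_{km+m})$ given $\mathcal G_{T_k}$ and the law of $(\zeta_1,\dots,\zeta_m)$ under $\sE_{k,\xi_{km}}$ are at expected $\ell^1$ distance at most $\eta_k$, where $\sum_k\eta_k\le Ch$.}

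\smallskip
Let $u$ be a $(\mathcal G_t)$-predictable control, defined for all $t\ge0$. Define $\tilde X$ as follows. It vanishes up to $T_0$ and is constant after $T_n$. On the $k$th block it solves \eqref{state} with the arguments of the coefficients replaced by $(kH,\tilde X_k,u(t),c(Z(t-)))$, where $\tilde X_k=\tilde X(T_k)$. Put
\[
\tilde J(u)=\E\Big[\sum_{k<n}\int_{T_k}^{T_{k+1}}f_1(kH,\tilde X_k,u(t),c(Z(t)))\,dt+f_2(\tilde X_n)\Big].
\]

\begin{lemma}\label{euler}
We have $|J_{Q'}(u)-\tilde J(u)|\le CH^{1/2}$.
\end{lemma}
\begin{proof}
Let $D=\max_{k\le n}|T_k-kH|$. Doob's inequality gives $\E D^2\le Ch$. Both rewards are bounded by $C(1+D)$, so the event $\{D>H\}$ contributes at most $Ch/H^2\le CH$.

The event $\{D\le H\}$ belongs to $\mathcal G_0^*$. On it, the blocks have length at most $3H$, $T_0\le H$ and $|T_n-T|\le H$. For $t\le T$, the replacement changes the time and age arguments by at most $2H$. The usual Gronwall estimate for the Euler scheme therefore bounds the conditional mean squares of $X(t)-\tilde X(t)$, $t\le T$, and of $\tilde X(T)-\tilde X_n$ by $CH$. The rewards are bounded and Lipschitz, and the lemma follows.
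\end{proof}

We next define the decision problem. Let $(W^c,N^c)$, $c\in\mathcal C$, be independent copies of $(W,N)$. For $a\in\mathcal U^{\mathcal C}$ and $\ell\in[0,\infty)^{\mathcal C}$ put
\begin{align*}
I_k(x,a,\ell)&=\sum_c\Big(b\,\ell_c+\sigma W^c(\ell_c)+\int_0^{\ell_c}\!\!\int_\Gamma g\,N^c(dt,d\gamma)\Big),\qquad
B_k(x,a,\ell)=\sum_c f_1\,\ell_c,\\
\mathcal S_k^{a,\ell}\phi(x)&=B_k(x,a,\ell)+\E\,\phi(x+I_k(x,a,\ell)).
\end{align*}
In the term of index $c$, the coefficients are evaluated at $(kH,x,a_c,c)$. For a chain as above let $\hat\ell_c=h\,\#\{1\le j\le m:c(\zeta_j)=c\}$, so that $\|\hat\ell\|_1=H$. Define
\begin{equation}\label{bellman}
v_n(x,\zeta)=f_2(x),\qquad v_k(x,\zeta)=\sup_a\sE_{k,\zeta}\big[\mathcal S_k^{a,\hat\ell}v_{k+1}(\cdot,\zeta_m)(x)\big].
\end{equation}
If $\|\ell\|_1=H$, then (A1) gives
\begin{equation}\label{onestep}
\E|x-x'+I_k(x+e,a,\ell)-I_k(x',a,\ell)|^2\le(1+CH)|x-x'|^2+CH|e|^2 .
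\end{equation}
By backward induction the $v_k$ are bounded by $C$ and $C$-Lipschitz in $x$. The expression maximized in \eqref{bellman} is Lipschitz in $x$, uniformly in $a$. So there is a choice $a^k(x,\zeta)$ within $H^2$ of the supremum that is constant in $x$ on the sets of a countable Borel partition.

Define $\hat u$ recursively. On the $k$th block, $\hat u(t)$ is the coordinate of $a^k(\tilde X_k,\xi_{km})$ with index $c(Z(t-))$. Outside the blocks it takes a fixed value. This control is admissible, with the clock as its private randomization. It depends on $Q$ only through the matrices $\sP_j$.

\begin{proposition}\label{mdp}
We have $\tilde J(\hat u)\ge\E v_0(0,\xi_0)-CH$. For every $(\mathcal G_t)$-predictable control $u$, we have $\tilde J(u)\le\E v_0(0,\xi_0)+C\eps$.
\end{proposition}
\begin{proof}
\emph{Step 1: sampling.} On the $k$th block let $\ell_c$ be the time spent with $c(Z)=c$. Let $\hat\ell$ be computed from $\xi_{km+1},\dots,\xi_{km+m}$. Then
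\[
\hat\ell_c-\ell_c=\int_{(T_k,T_{k+1}]}1_{\{c(Z(t))=c\}}\,(h\,d\mathcal N(t)-dt).
\]
Conditioning on $Z$ and using the isometry gives $\E(\hat\ell_c-\ell_c)^2=h\,\E\ell_c$. Since $\sum_c\E\ell_c=H$,
\begin{equation}\label{sampling}
\E\|\ell-\hat\ell\|_1\le(|\mathcal C|hH)^{1/2}\le CH^4 .
\end{equation}

\emph{Step 2: the lower bound.} Use $\hat u$, and write $x=\tilde X_k$ and $a=a^k(x,\xi_{km})$. Given $\mathcal G^*_{T_k}$, the increment $\tilde X_{k+1}-x$ has the law of $I_k(x,a,\ell)$. So the reward on the block plus $v_{k+1}(\tilde X_{k+1},\xi_{km+m})$ has expectation
\[
\E\big[\mathcal S_k^{a,\ell}v_{k+1}(\cdot,\xi_{km+m})(x)\big].
\]
Replacing $\ell$ by $\hat\ell$ changes this by at most $C\,\E(\|\ell-\hat\ell\|_1^{1/2}+\|\ell-\hat\ell\|_1)\le CH^2$. By (M) and the choice of $a$, the expectation is then at least $\E v_k(\tilde X_k,\xi_{km})-CH^2-C\eta_k$. Summing over $k$ proves the first assertion.

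\emph{Step 3: smooth supersolutions.} Put $v_n^\eps=f_2$ and
\[
v_k^\eps(x,\zeta)=\sup_{a,\ |e|\le2\eps}\sE_{k,\zeta}\Big[B_k(x+e,a,\hat\ell)+\E\,v^\eps_{k+1}\big(x+I_k(x+e,a,\hat\ell),\zeta_m\big)\Big].
\]
These functions are bounded by $C$ and $C$-Lipschitz. Backward induction with \eqref{onestep} gives
\[
v_k^\eps(x,\zeta)\le v_k(x',\zeta)+C_k(|x-x'|^2+\eps^2)^{1/2},\qquad C_n=K,\quad C_k=(1+CH)C_{k+1}+CH.
\]
In particular $v_0^\eps\le v_0+C\eps$.

Let $\varsigma_\eps$ be a standard mollifier supported in the ball of radius $\eps$. Put $w_k=v_k^\eps*\varsigma_\eps$ and $\Phi_k=w_k*\varsigma_\eps$. Their derivatives of order $j=1,2,3$ are bounded by $C\eps^{1-j}$. In the definition of $v_k^\eps(x-e,\zeta)$ choose the shift $e$, and integrate over $e$. For every $a$ this gives
\begin{equation}\label{super}
\Phi_k(x,\zeta)\ge\sE_{k,\zeta}\big[\mathcal S_k^{a,\hat\ell}\Phi_{k+1}(\cdot,\zeta_m)(x)\big],
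\end{equation}
and the same inequality for $w_k$. With coefficients evaluated at $(kH,x,u,c)$, define
\[
\cH_k^{u,c}\phi(x)=f_1+b\cdot D\phi(x)+\tfrac12\mathrm{tr}(\sigma\sigma^\top D^2\phi(x))+\lambda\int_\Gamma(\phi(x+g)-\phi(x))\,\pi(d\gamma).
\]
If $\phi$ satisfies the derivative bounds above, then $|\cH_k^{u,c}\phi|\le C/\eps$, and It\^o's formula gives
\begin{equation}\label{taylor}
|\mathcal S_k^{a,\hat\ell}\phi-\phi|\le CH/\eps,\qquad
\Big|\mathcal S_k^{a,\hat\ell}\phi-\phi-\sum_c\hat\ell_c\cH_k^{a_c,c}\phi\Big|\le C\eps^{-2}H^{3/2}.
\end{equation}

\emph{Step 4: the continuation value fluctuates little.} Put
\[
D_k^2=\int_{\R^r}\big(w_{k+1}(x,\xi_{km+m})-\sE_{k,\xi_{km}}w_{k+1}(x,\zeta_m)\big)^2(1+|x|)^{-r-1}\,dx .
\]
We claim that $\sum_k\E D_k^2\le C/\eps$. Fix $x$, and let $A_k(\zeta)=C_0-w_k(x,\zeta)$, where $C_0$ bounds all the $|w_k|$. By \eqref{super} for $w_k$ and \eqref{taylor},
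\[
0\le A_k(\zeta)\le\sE_{k,\zeta}A_{k+1}(\zeta_m)+CH/\eps .
\]
Hence the variance of $A_{k+1}(\zeta_m)$ under $\sE_{k,\zeta}$ is at most $\sE_{k,\zeta}A_{k+1}(\zeta_m)^2-A_k(\zeta)^2+CH/\eps$. Using (M) twice, the expectation of the square in the definition of $D_k^2$ is at most
\[
\E A_{k+1}(\xi_{km+m})^2-\E A_k(\xi_{km})^2+CH/\eps+C\eta_k .
\]
Summing over $k$ and integrating over $x$ proves the claim.

\emph{Step 5: the upper bound.} Fix $u$ and $k$. Write
\[
x=\tilde X_k,\qquad \phi=\Phi_{k+1}(\cdot,\xi_{km+m}),\qquad\bar\phi=\sE_{k,\xi_{km}}\Phi_{k+1}(\cdot,\zeta_m).
\]
The block length $T_{k+1}-T_k$ is independent of $\mathcal G_{T_k}$ and has second moment at most $2H^2$. The function $\phi$ is $\mathcal G_0^*$-measurable. By It\^o's formula in $(\mathcal G_t^*)$, the expectation of the reward on the block plus $\phi(\tilde X_{k+1})$ is at most
\begin{equation}\label{block}
\E\Big[\phi(x)+\int_{T_k}^{T_{k+1}}\cH_k^{u(t),c(Z(t))}\phi(x)\,dt\Big]+C\eps^{-2}H^{3/2}.
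\end{equation}
For each $c$ choose a $\mathcal G_{T_k}$-measurable $a_c$ that maximizes $\cH_k^{\,\cdot\,,c}\bar\phi(x)$ to within $H$. A piecewise constant choice exists, as for $a^k$. The difference $\phi-\bar\phi$ is the convolution of $\varsigma_\eps$ with the difference appearing in $D_k$. By the Cauchy--Schwarz inequality, its derivatives of order at most two are bounded on the ball of radius $K$ about $x$ by $C\eps^{-2-r/2}(1+|x|)^{(r+1)/2}D_k$. Therefore
\[
\cH_k^{u(t),c}\phi(x)\le\cH_k^{a_c,c}\phi(x)+H+C\eps^{-2-r/2}(1+|x|)^{(r+1)/2}D_k .
\]
The coefficients are bounded, so $\E(1+|\tilde X_k|)^{r+1}\le C$. Thus \eqref{block} is at most
\[
\E\Big[\phi(x)+\sum_c\ell_c\cH_k^{a_c,c}\phi(x)\Big]+C\eps^{-2}H^{3/2}+C\eps^{-2-r/2}H(\E D_k^2)^{1/2}.
\]
Now apply \eqref{sampling}, \eqref{taylor}, (M) and \eqref{super}, in this order. They bound the first term by
\[
\E\Phi_k(\tilde X_k,\xi_{km})+C\eps^{-2}H^{3/2}+C\eta_k .
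\]
Sum over $k$. Step 4 gives $H\sum_k(\E D_k^2)^{1/2}\le C(H/\eps)^{1/2}$, so the total error is at most $C\eps^{-(r+5)/2}H^{1/2}=C\eps$. Finally $f_2\le\Phi_n+C\eps$ and $\Phi_0\le v_0+C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The rewards are bounded, so we may assume that $\varrho$ is small. Take the largest $n$ with $(H^8/2)^{26}\ge\varrho$. Then $\varrho\le h^{26}$ and $\eps\le C\varrho^\kappa$. Suppose $\rho(Q,Q')\le\varrho$. Any admissible control is $(\mathcal G_t)$-predictable for a clock chosen independently of it. Lemma \ref{euler} and Proposition \ref{mdp} give
\[
\E'v_0(0,\xi_0)-C\eps\le J_{Q'}(\hat u)\le V_{Q'}\le\E'v_0(0,\xi_0)+C\eps .
\]
This proves part 2. The same inequalities hold with $Q$ in place of $Q'$, and by Lemma \ref{markov} the two expectations of $v_0(0,\xi_0)$ differ by at most $Ch$. Letting $\varrho$ decrease to $\rho(Q,Q')$ proves part 1.
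\end{proof}

\begin{corollary}\label{equiv}
For a sequence of models $Q^n$ on $\mathcal X$ the following are equivalent.
\begin{enumerate}
\item[(a)] The laws $\mu_{Q^n}$ converge weakly.
\item[(b)] The values $V_{Q^n}$ converge for every problem satisfying (A1).
\item[(c)] $\E^n\exp\int_0^T\psi(t,Z(t))\,dt$ converges for every $T$ and every bounded Lipschitz $\psi$.
\end{enumerate}
Every sequence has a subsequence with these properties. For each problem satisfying (A1) and each $\alpha>0$, there is a finite set of controls that contains an $\alpha$-optimal control for every model on $\mathcal X$.
\end{corollary}
\begin{proof}
Theorem \ref{main} shows that (a) implies (b). For (b) $\Rightarrow$ (c), take $r=1$, $x_0=0$, $b=\psi$, $\sigma=g=f_1=0$, and a truncated exponential for $f_2$.

Assume (c). The variables $A_\psi=\int_0^T\psi(t,Z(t))\,dt$ are uniformly bounded and their Laplace transforms converge. So their second moments converge, and by polarization so do the $\E^nA_\psi A_{\psi'}$. By the Stone--Weierstrass theorem, the laws of $(s,Z(s),t,Z(t))$ converge weakly when $(s,t)$ is uniform on $[0,T]^2$. The limit does not charge $\{s=t\}$. Restricting to $s<t$, weighting by $e^{-t}$ and letting $T\to\infty$ gives (a).

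The last two assertions follow from Remark \ref{tight} and part 2 of Theorem \ref{main}.
\end{proof}

\begin{remark}\label{sharp}
Three examples show the role of the hypotheses. The rewards are understood to be truncated outside the range of $X$.

(i) \emph{One observation time is not enough.} Let all holding times be standard exponential. From regime $5$ the chain moves to $1$ or $2$ with equal probabilities. It then moves by $1\to3$, $2\to4$ in one model and by $1\to4$, $2\to3$ in the other, and $p_{33}=p_{44}=1$. The laws of $(S,Z(S))$ agree. But if the drift is $1$ in regimes $1,3$, is $-1$ in regimes $2,4$ and vanishes in regime $5$, the values of $\E X(T)^2$ differ.

(ii) \emph{Time homogeneity is needed.} Let the regimes $1,2$ alternate every $1/n$ units of time, the first being chosen by a fair coin. At time $1$ move for good to regime $3$ or $4$. In one process the choice is dictated by the last regime, and in the other by a new coin. Both are time-inhomogeneous Markov processes, and their two-time laws have the same limit. Let $T=2$, $|u|\le1$, $dX=u1_{\{\theta\le2\}}dt$, $x_0=0$, $f_1=x(1_{\{i=3\}}-1_{\{i=4\}})$ and $f_2=0$. The values are $1$ and $0$ for every $n$.

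(iii) \emph{The terminal reward must not depend on the regime.} Let two regimes alternate, with holding times equal to $1/n$ in one model and exponential of mean $1/n$ in the other. Then $\rho\to0$. For $dX=u\,dt$, $x_0=0$, $|u|\le1$ and the reward $(-1)^{\theta(1)}X(1)$, the values tend to $1$ and $0$.
\end{remark}

\section{Connection to dynamic programming}
We now identify the limits whose existence follows from Corollary \ref{equiv}. In this section $n$ indexes a sequence of models, with matrices $P^n$ and holding time laws $F_i^n$. We redefine $b,\sigma,g,f_1$ to be zero for $t\ge T$. Let $V_i^n(t,x)$ be the value when the system starts at time $t$ from $x$, in regime $i$ with age zero. Thus $V_i^n=f_2$ for $t\ge T$. Define
\begin{equation}
a_i^n=\int_0^\infty e^{-y}\bar F_i^n(y)\,dy,\qquad m_i^n(dy)=\frac{\bar F_i^n(y)}{a_i^n}\,dy,\qquad L^n=\mathrm{diag}(1/a_i^n)\,(P^n-I).
\end{equation}
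Note that $a_i^n$ is the mean of $1-e^{-\tau}$ for $\tau$ with law $F_i^n$. The matrix $L^n$ is a Markov generator. Put $G_\beta^n=(\beta-L^n)^{-1}$, so that $\beta G_\beta^n$ is stochastic.

Call the sequence \emph{regular} if $P^n$ and $G_1^n$ converge and each $m_i^n$ converges vaguely on $[0,\infty)$. The density of $m_i^n$ is nonincreasing and at most $1/(1-e^{-y})$. By Helly's theorem every sequence has a regular subsequence. For a regular sequence write $P=\lim P^n$. The limit of $m_i^n$ has the form
\[
m_i(dy)=d_i\,\delta_0(dy)+\nu_i(y)\,dy,
\]
with $\nu_i$ nonincreasing, and the densities converge in $L^1$ on compact subsets of $(0,\infty)$.

There are also a stochastic matrix $\Pi=\Pi^2$ and a matrix $L=\Pi L=L\Pi$ such that
\begin{equation}\label{resolvent}
G_\beta^n\to G_\beta=(\beta-L)^{-1}\Pi\quad(\beta>0),\qquad \lim_{\beta\to\infty}\beta G_\beta=\Pi .
\end{equation}
Indeed, the identity $(I+(\beta-1)G_1^n)(I-(\beta-1)G_\beta^n)=I$ shows that $G^n_\beta$ has only one limit point. The limits satisfy the resolvent identity, so they have a common kernel and a common range. On the range $\beta G_\beta$ tends to the identity, and on the kernel it vanishes. These spaces are therefore complementary. Let $\Pi$ be the projection onto the range along the kernel. Put $L=\beta-G_\beta^{-1}$ on the range, which does not depend on $\beta$, and $L=0$ on the kernel.

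Let $\mathcal D$ be the space of smooth functions on $[0,\infty)\times\R^r$ that are bounded together with each of their derivatives and do not depend on $t$ for $t\ge T+1$. For $\Psi\in\mathcal D$ put
\[
\cA^u\Psi(t,x,z)=f_1+\partial_t\Psi+b\cdot D\Psi+\tfrac12\mathrm{tr}(\sigma\sigma^\top D^2\Psi)+\lambda\int_\Gamma(\Psi(t,x+g)-\Psi(t,x))\,\pi(d\gamma),
\]
with coefficients evaluated at $(t,x,u,z)$. Let $X^i(y)$ be the state at time $t+y$ when it starts from $x$ at time $t$ and the environment at time $t+y$ is held at $(i,y)$. Define
\begin{equation}\label{Kop}
\cK_i\Psi(t,x)=d_i\sup_{u\in\mathcal U}\cA^u\Psi(t,x,i,0)+\sup_{u(\cdot)}\E\int_0^\infty\cA^{u(y)}\Psi(t+y,X^i(y),i,y)\,\nu_i(y)\,dy .
\end{equation}
The second supremum is over predictable functionals of the noise and of a private randomization. The integrand vanishes for $t+y\ge T+1$. For $\Psi\in\mathcal D^M$ write $\cK[\Psi]=(\cK_i\Psi_i)_{i}$. Define $\cK_i^n$ and $\cK^n$ in the same way from the measures $m_i^n$, which have no atom at $0$.

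A \emph{supersolution} is a function $\Phi\in\mathcal D^M$ such that
\begin{equation}\label{limit}
\Pi\Phi=\Phi,\qquad L\Phi+\Pi\,\cK[P\Phi]\le0\quad\text{for }t<T,\qquad \Phi_i\ge f_2\quad\text{for }t\ge T,\ i\in\mathcal X .
\end{equation}

\begin{theorem}\label{class}
Assume (A1). Along every regular sequence of models, $V_i^n$ converges locally uniformly to
\[
v_i(t,x)=\inf\{\Phi_i(t,x):\ \Phi\text{ is a supersolution}\}.
\]
\end{theorem}

The projection $\Pi$ merges regimes that communicate instantly and removes those that are left instantly. The matrix $L$ describes the remaining transitions. The two terms of \eqref{Kop} account for sojourns of vanishing and of positive length. For a constant sequence $\Pi=I$, and the theorem characterizes the value for arbitrary holding time laws without any smoothness assumption on it.

We use three standard facts. First, applying the same control as a function of elapsed time from two starting points gives, for each control and hence for the value,
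\begin{equation}\label{holder}
|V_i^n(t,x)-V_i^n(t',x')|\le C(|t-t'|^{1/2}+|x-x'|).
\end{equation}
The discontinuity of the coefficients at $T$ affects only a time interval of length $|t-t'|$. Second, if $k_*$ is a finite, possibly randomized, stopping time of the sequence $(\theta_k,t_k)$, then
\begin{equation}\label{dpp}
V_i^n(t,x)=\sup_u\E\Big[\int_t^{t+t_{k_*}}f_1\,ds+V^n_{\theta_{k_*}}\big(t+t_{k_*},X(t+t_{k_*})\big)\Big].
\end{equation}
Indeed, the environment and the noise start afresh at $t_{k_*}$. Conditioning gives one inequality. For the other, the equicontinuity in \eqref{holder} lets us choose nearly optimal continuations from a countable family. Third, before the first switch a control is a functional of the noise and the randomization alone. It\^o's formula and the independence of $\tau_0$ and $\theta_1$ then give, for $\Phi\in\mathcal D^M$,
\begin{equation}\label{dynkin}
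\sup_u\E\Big[\int_t^{t+\tau_0}f_1\,ds+\Phi_{\theta_1}(t+\tau_0,X(t+\tau_0))\Big]-\Phi_i(t,x)=a_i^n\big(L^n\Phi+\cK^n[P^n\Phi]\big)_i(t,x).
\end{equation}

\begin{lemma}\label{cont}
Let the sequence be regular, $\Psi\in\mathcal D$ and $\eta>0$. On $[0,T-\eta]\times\R^r$, the function $\cK_i\Psi$ is bounded and uniformly continuous, and $\cK_i^n\Psi\to\cK_i\Psi$ uniformly. If $\Psi^n\in\mathcal D$ converges to $\Psi$ uniformly with its derivatives of order at most two, then $\cK^n_i\Psi^n\to\cK_i\Psi$ uniformly on this set. If the convergence is only locally uniform, with these derivatives uniformly bounded, then $\cK^n_i\Psi^n\to\cK_i\Psi$ pointwise.
\end{lemma}
\begin{proof}
Here constants may depend on $\Psi$. All the measures have mass at most $e^{T+1}$ on $[0,T+1]$. Fix $\alpha<\eta$. For $y\le\alpha$, replacing $(t+y,X^i(y),i,y)$ by $(t,x,i,0)$ changes the integrand by at most $C\sqrt\alpha$ in mean. Changing the control on $[0,\alpha]$ changes the later states, and hence the later integrand, by at most $C\sqrt\alpha$ in mean. So, up to an error $C\sqrt\alpha$,
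\[
\cK_i^n\Psi(t,x)=m_i^n([0,\alpha])\sup_u\cA^u\Psi(t,x,i,0)+\sup_{u(\cdot)}\E\int_\alpha^{T+1}\cA^{u(y)}\Psi(t+y,X^i(y),i,y)\,m_i^n(dy),
\]
and the same holds for $\cK_i$ and $m_i$. The right side converges uniformly as $n\to\infty$. Its limit is uniformly continuous, by the estimate used for \eqref{holder} and because $\nu_i$ is bounded on $[\alpha,\infty)$. Let $\alpha\to0$. The assertions about $\Psi^n$ follow from the bound on the masses and the uniform moment bounds for $\sup_y|X^i(y)-x|$.
\end{proof}

\begin{lemma}\label{shake}
For each $\eps\in(0,1)$ there are $\Phi^n\in\mathcal D^M$, with bounds on all derivatives independent of $n$, such that for $\beta\ge1$
\[
|\Phi^n-V^n|\le C\eps,\qquad L^n\Phi^n+\cK^n[P^n\Phi^n]\le0,\qquad|\Phi^n-\beta G_\beta^n\Phi^n|\le C\beta^{-1/2}.
\]
\end{lemma}
\begin{proof}
Enlarge the control by $e_0\in[0,\eps^2]$, $|e|\le\eps$ and $\iota\in\{0,1\}$. At $(s,x)$, use the original Lipschitz functions $b,\sigma,g,f_1$ of Section 3 evaluated at $((s-e_0)^+,x-e)$. Multiply them by $1$ for $s<T$, by $\iota$ for $T\le s<T+\eps^2$, and by $0$ afterwards. Let $U^n$ be the value of this problem. It satisfies \eqref{holder} and \eqref{dpp}. The coefficients change by at most $C\eps$ outside a time interval of length $\eps^2$, so $|U^n-V^n|\le C\eps$.

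Let $\Phi^n(t,x)$ be the average of $U^n(t+e_0,x+e)$ against a fixed smooth density supported in the set of admissible $(e_0,e)$. The derivative bounds and the first estimate follow.

Start the enlarged problem at $(t+e_0,x+e)$. Keep $(e_0,e)$ constant and take $\iota=1_{\{s-e_0<T\}}$. The state is then the translate by $e$ of the original state started at $(t,x)$. Apply \eqref{dpp} for $U^n$ with $k_*=1$ and a fixed control $u(\cdot)$, and average over $(e_0,e)$. This shows that the left side of \eqref{dynkin} is nonpositive for $\Phi^n$, which is the second assertion.

For the third, stop on entering the $k$th sojourn with probability $\beta a^n_{\theta_k}/(1+\beta a^n_{\theta_k})$, using an independent randomization. Call the resulting index $k_*$. A first step analysis shows that $\theta_{k_*}$ has law $\beta G_\beta^n(i,\cdot)$. Moreover,
\[
\E(1-e^{-t_{k_*}})\le\E\sum_{k<k_*}a^n_{\theta_k}=\E\sum_{k\le k_*}\frac{a^n_{\theta_k}}{1+\beta a^n_{\theta_k}}=\frac1\beta .
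\]
So $\E(t_{k_*}\wedge1)\le2/\beta$. Now \eqref{dpp} and \eqref{holder} give $|U^n-\beta G_\beta^nU^n|\le C\beta^{-1/2}$, and averaging preserves this bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
By \eqref{holder} it suffices to prove pointwise convergence. Fix $(t,x,i)$.

\emph{Lower bound.} Take a subsequence along which $V_i^n(t,x)$ tends to its lower limit. Take a further one along which the functions of Lemma \ref{shake} converge, locally uniformly with all derivatives, to some $\Phi\in\mathcal D^M$. Letting $n\to\infty$ and then $\beta\to\infty$ in the third estimate gives $\Pi\Phi=\Phi$. Since $G_\beta^n$ has nonnegative entries, the second estimate gives
\[
\Phi^n\ge G_\beta^n\big(\beta\Phi^n+\cK^n[P^n\Phi^n]\big).
\]
By Lemma \ref{cont} and \eqref{resolvent}, we obtain $G_\beta(L\Phi+\cK[P\Phi])\le0$ at all times before $T$. Multiplying by $\beta$ and letting $\beta\to\infty$ gives the second condition in \eqref{limit}. The first two conditions are unaffected by adding a constant to all components. Hence $\Phi+C\eps$ is a supersolution, and $v_i(t,x)\le\liminf V_i^n(t,x)+C\eps$.

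\emph{Upper bound.} Let $\Phi$ be a supersolution and let $\alpha,\eta>0$. By Lemma \ref{cont} there is $\psi^0\in\mathcal D^M$ whose components are within $\alpha$ of those of $\cK[P\Phi]$ on $[0,T-\eta]\times\R^r$. Put
\[
\psi=\psi^0-\Pi\psi^0-L\Phi,\qquad\Phi^n=G_1^n(\Phi+\psi).
\]
By \eqref{limit}, $\psi\ge\cK[P\Phi]-2\alpha$ on this set. Also $\Pi\psi=-L\Phi$, so $G_1(\Phi+\psi)=\Phi$. Thus $\Phi^n\to\Phi$ uniformly with all derivatives. Since $L^n\Phi^n=\Phi^n-\Phi-\psi$, Lemma \ref{cont} gives for large $n$
\[
L^n\Phi^n+\cK^n[P^n\Phi^n]\le3\alpha\qquad\text{on }[0,T-\eta]\times\R^r .
\]
Take any control, and let $k_*$ be the first index with $t+t_{k_*}\ge T-\eta$. Apply \eqref{dynkin}, conditionally on the past, to each sojourn before $k_*$. This gives
\[
\E\Big[\int_t^{t+t_{k_*}}f_1\,ds+\Phi^n_{\theta_{k_*}}\big(t+t_{k_*},X(t+t_{k_*})\big)\Big]\le\Phi_i^n(t,x)+3\alpha\,\E\sum_{k<k_*}a^n_{\theta_k}.
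\]
The last expectation is at most $e^T\,\E\sum_k(e^{-t_k}-e^{-t_{k+1}})=e^T$. At all times after $T-\eta$ we have $V_j^n\le f_2+C\sqrt\eta$ and $f_2\le\Phi_j+\eta\sup|\partial_t\Phi_j|$. By \eqref{dpp},
\[
\limsup V_i^n(t,x)\le\Phi_i(t,x)+3\alpha e^T+C\sqrt\eta+\eta\sup|\partial_t\Phi| .
\]
Let $\alpha,\eta\to0$ and take the infimum over $\Phi$.
\end{proof}

We specialize to fast switching. Let $P^n=P$ be irreducible with stationary law $(q_i)$, and suppose that all the $F_i^n$ converge weakly to $\delta_0$. Define measures on $\mathcal Z$ by
\[
\mathfrak m^n(\{i\}\times dy)=\frac{q_i\bar F_i^n(y)\,dy}{\sum_jq_ja_j^n}.
\]

\begin{corollary}\label{fast}
In this setting the values converge for all problems satisfying (A1) if and only if $\mathfrak m^n$ converges vaguely, say to $\mathfrak m$. The limit is then independent of the initial regime. It is the infimum of the $\Phi\in\mathcal D$ satisfying
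\begin{equation}\label{scalar}
\sum_i\cK_i^{\mathfrak m}\Phi\le0\quad(t<T),\qquad\Phi\ge f_2\quad(t\ge T),
\end{equation}
where $\cK_i^{\mathfrak m}$ is \eqref{Kop} formed with the measure $\mathfrak m(\{i\}\times dy)$. The limit is given in this way, for all problems, by an averaged inequality
\[
\sum_iw_i\sup_u\cA^u\Phi(t,x,i,0)\le0
\]
with fixed weights if and only if $\mathfrak m$ is carried by $\{y=0\}$.
\end{corollary}
\begin{proof}
Let $w_i^n=q_ia_i^n/\sum_jq_ja_j^n$. Consider a regular subsequence along which $w^n\to w$. Since $a_i^n\to0$,
\[
(P-I)G_\beta^n=\mathrm{diag}(a_i^n)(\beta G_\beta^n-I)\to0 .
\]
By irreducibility the rows of $G_\beta$ are equal. Since $w^nL^n=0$, each row of $\beta G_\beta$ is $w$. So $L=0$, every row of $\Pi$ is $w$, and supersolutions have equal components. The operator \eqref{Kop} is positively homogeneous in $m_i$, and $w_i^nm_i^n=\mathfrak m^n(\{i\}\times\cdot)$. Hence \eqref{limit} becomes \eqref{scalar}. If $\mathfrak m^n$ converges, all such subsequences give the same limit, and the values converge.

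Conversely, for bounded continuous $\psi$ let $A_i^n$ be the expectation of $\psi(Z(S))$ from regime $i$. Conditioning on the first sojourn gives
\[
A_i^n-(PA^n)_i=a_i^n\Big(\int e^{-y}\psi(i,y)\,m_i^n(dy)-(PA^n)_i\Big).
\]
Thus $A_i^n-A_j^n\to0$. Multiplying by $q_i$ and summing over $i$ shows that
\begin{equation}\label{onetime}
A_i^n-\int e^{-y}\psi\,d\mathfrak m^n\to0 .
\end{equation}
If all values converge, then $A_i^n$ converges by Corollary \ref{equiv}, and so does $\mathfrak m^n$.

If $\mathfrak m$ is carried by $\{y=0\}$, then \eqref{scalar} is the averaged inequality. For the converse take $b=\sigma=g=f_2=0$ and $f_1=y\wedge1$. The function $0$ satisfies the averaged inequality, so the values tend to $0$ for every $T$. By \eqref{onetime}, $\int e^{-y}(y\wedge1)\,d\mathfrak m=0$.
\end{proof}

\section{Applications}
We return to versions of the two portfolio problems of \cite{De}. The interest rate $r_0$, the volatility $\sigma$ and the market price of risk $\bar m$ are bounded Lipschitz functions of $(t,Z(t))$, and $\sigma$ is bounded away from zero. The control $u$ is the amount held in the stock.

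\medskip
\noindent{\bf Risk-sensitive portfolio optimization.} Let
\[
dX=(r_0X+u\sigma\bar m)\,dt+u\sigma\,dW .
\]
We maximize $\E X(T)^p/p$ over strategies with positive wealth, where $p<1$ and $p\ne0$. Given the whole path of $Z$, this is Merton's problem with deterministic coefficients. Its solution $u=\bar mX/((1-p)\sigma)$ does not use the future of $Z$. The value is therefore
\begin{equation}\label{merton}
\frac{x_0^p}{p}\,\E\exp\int_0^T\psi(t,Z(t))\,dt,\qquad\psi=p\,r_0+\frac{p\,\bar m^2}{2(1-p)} .
\end{equation}
Every bounded Lipschitz $\psi$ arises for some $r_0$. By Corollary \ref{equiv}, this explicitly solvable problem is a universal test. If its value converges along a sequence of models for all such markets and all horizons, then so does the value of every problem satisfying (A1).

The same problem shows that averaging can fail for data that do not involve the age. In the setting of Corollary \ref{fast}, let $\bar F_i^n(y)=\bar F_i(ny)$, where $\bar F_i(y)\sim k_iy^{-\alpha}$ as $y\to\infty$, with $k_i>0$ and $0<\alpha<1$. Put $w_i=q_ik_i/\sum_jq_jk_j$. Then $\mathfrak m(\{i\}\times dy)$ is proportional to $w_iy^{-\alpha}dy$. For every problem satisfying (A1), the limit is described by the time-fractional inequality
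\[
\sum_iw_i\sup_{u(\cdot)}\E\int_0^\infty\cA^{u(y)}\Phi(t+y,X^i(y),i,y)\,\frac{dy}{y^{\alpha}}\le0 .
\]
Suppose that $\psi=\psi_i$ depends on the regime only. Let $A_i^n(\beta)$ be the Laplace transform in $T$ of the expectation in \eqref{merton}, for $\beta>\max_i\psi_i$. Let $\hat F_i^n$ be the Laplace transform of $F_i^n$. Conditioning on the first sojourn gives
\[
A_i^n-(PA^n)_i=\big(1-\hat F_i^n(\beta-\psi_i)\big)\Big(\frac1{\beta-\psi_i}-(PA^n)_i\Big).
\]
Arguing as for \eqref{onetime}, we recover Lamperti's transform \cite{La}:
\[
A_i^n(\beta)\to\frac{\sum_jw_j(\beta-\psi_j)^{\alpha-1}}{\sum_jw_j(\beta-\psi_j)^{\alpha}} .
\]
For two regimes with $w_1=w_2$ and $\alpha=1/2$, the limit is $((\beta-\psi_1)(\beta-\psi_2))^{-1/2}$. The limiting value is
\[
\frac{x_0^p}{p}\,e^{(\psi_1+\psi_2)T/2}\,I_0\Big(\frac{(\psi_1-\psi_2)T}{2}\Big),
\]
where $I_0$ is the modified Bessel function. Averaging would omit the last factor.

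\medskip
\noindent{\bf Quadratic loss minimization.} Let $\tilde N$ be the compensated measure, let $g$ be as in (A1), and let
\[
dX=(r_0X+u\sigma\bar m)\,dt+u\sigma\,dW+u\int_\Gamma g(t,X(t-),Z(t-),\gamma)\,\tilde N(dt,d\gamma),\qquad|u|\le K .
\]
We minimize $\E(X(T)-d)^2$. Since the jump size depends on wealth, the problem need not be convex.

Replace $x$ by its projection on $[-\Lambda,\Lambda]$ in the term $r_0x$ and in the loss. The new data satisfy (A1). The two wealth processes agree until they leave this interval. The fourth moments of their suprema are bounded uniformly in $\Lambda$, the control and the model. So the criterion changes by $O(\Lambda^{-2})$, uniformly in the control and the model.

Theorem \ref{main} now gives the following. For each $\alpha>0$ there is $\varrho>0$ such that any two models with $\rho(Q,Q')\le\varrho$ have minimal losses within $\alpha$ of each other and share an $\alpha$-optimal portfolio. By Theorem \ref{class}, the minimal loss from each initial regime converges along every regular sequence of models.

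\end{document}
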